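# The work function of a Coulomb gas and the birth of a droplet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Coulomb gas in dimension $d\ge2$, at any fixed microscopic temperature, in a potential whose droplet is connected, has a smooth boundary and carries a smooth positive density. We compute the free energy needed to add one particle, with an error tending to zero. It is an electrostatic term plus the bulk free energy per particle, averaged over the boundary. We deduce the law of the first particles that enter an isolated, asymptotically homogeneous potential well when a new droplet is born there. In the plane their number follows a staircase, with saw-tooth exponents of the kind found by Eynard for Hermitian matrices. For $d\ge3$ there is no staircase: the newborn droplet is a grand canonical Coulomb gas if the well is quadratic, and a Poisson process if it is flatter.

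## 1. Introduction

The particles of a confined Coulomb gas fill a compact set, the droplet. When particles are added, a second well of the effective potential may reach the level of the droplet, and a new component appears far from the old one.

For eigenvalues of Hermitian matrices this is the birth of a cut, studied by Eynard [8]. He predicted that eigenvalues enter the well one at a time, at intervals of order $\log N$ in the matrix size, and that they form a finite matrix model. Proofs were given by Bertola and Lee [3], Claeys [7] and Mo [14]. Fan, Guionnet, Song and Wang [9] found a transition at $\beta=1$ for critical $\beta$-ensembles on the line. In the plane, such outposts have been studied in the determinantal case $\beta=2$; see [1, 15].

Eynard's method is to integrate out the old component. This requires the cost of extracting one particle from it, with error $o(1)$. On the line, full expansions of the partition function supply this cost. For $d=\beta=2$ it is the norm of an orthogonal polynomial, computed for analytic potentials by Hedenmalm and Wennman [10]. For other $d$ and $\beta$, the expansions of the free energy [2, 12, 16] have errors far larger than $1$, and determine only an average over very many extractions. The density outside the droplet has been bounded from above by Thoma [19], but we know of no asymptotic formula.

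Here we solve this problem for every $d\ge2$ and $\beta>0$, for a connected smooth droplet with smooth positive density $m$. If there is no second well and $n$ is close to $N$, Theorem 1 gives
$$-\frac1\beta\log\frac{Z_{n+1}}{Z_n}=\int U\,d\omega+\Big(n+\frac12\Big)\gamma_N+\int f(m)\,d\omega+o(1).$$
Here $U$ is the external field, $\omega$ and $\gamma_N$ are the unit equilibrium charge of the droplet and its potential, and $f(\rho)$ is the free energy per particle of the infinite plasma at density $\rho$. Up to sign, the last integral is the work function. Its form agrees with the Budd–Vannimenus sum rule for jellium surfaces [5]. No assumption excluding phase transitions is needed.

Theorem 2 then gives the effective law of the particles away from the droplet. Theorems 3 and 4 describe the birth of a droplet in a well that is homogeneous of order $2\nu$ near its bottom.

The main step passes from many particles to one. We construct an invertible move that inserts a particle and pushes the others aside. The costs of $N^{1-\delta}$ simultaneous moves are shown to add up. An insertion cheaper than the average could therefore be repeated until it contradicted the known free energy. The same holds for removal, and the two inequalities determine the cost.

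The move combines Widom's particle insertion [20] with the transport method of Leblé and Serfaty [13, 16]. The a priori bounds use ideas from Thoma's isotropic averaging [18, 19]. The only non-classical result that we use without proof is Serfaty's free energy expansion.

**Outline of the article:**

- Section 2 fixes the notation and assumptions.
- Section 3 recalls the free energy and the electrostatics of the droplet.
- Section 4 defines the critical point.
- Section 5 computes the work function and the effective law outside the droplet.
- Section 6 describes the birth of a droplet.
- Section 7 concludes, and the appendix proves a transport estimate.

## 2. Setting

Fix $d\ge2$ and $\beta>0$. Let $g(x)=-\log|x|$ if $d=2$ and $g(x)=|x|^{2-d}$ if $d\ge3$, so that $-\Delta g=c_d\delta_0$. We identify a configuration $X=\{x_1,\dots,x_n\}$ with $\sum\delta_{x_i}$, and set
$$H_U(X)=\sum_{i<j}g(x_i-x_j)+\sum_iU(x_i),\qquad Z_n(U)=\int e^{-\beta H_U}dX,\qquad dX=\frac{dx_1\cdots dx_n}{n!}.$$
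For measures, put $D(\mu)=\iint g(x-y)\,d\mu\,d\mu$ and $I_U(\mu)=\frac12D(\mu)+\int U\,d\mu$.

Let $V$ be continuous, with $V(y)\ge c|y|$ for large $y$. Let $m$ be the probability measure minimizing $I_V$, and let $\Sigma$ be its support. The effective potential $\zeta=V+g*m-\text{const}$ is nonnegative and vanishes on $\Sigma$. We always assume:

**(H)** *$\Sigma$ is the closure of a bounded connected open set with $C^\infty$ boundary, $V$ is $C^\infty$ near $\Sigma$, and $\Delta V>0$ on $\Sigma$.*

Then $m$ has density $c_d^{-1}\Delta V\,1_\Sigma$, also denoted by $m$. Near $\Sigma$, the function $\zeta$ is smooth up to the boundary from outside, and is comparable to $\operatorname{dist}(\cdot,\Sigma)^2$.

We call $V$ *regular* if, in addition, it is smooth everywhere, $\zeta>0$ off $\Sigma$, and $V(y)=|y|^2$ for large $y$. By a partition of unity, every $V$ satisfying (H) agrees near $\Sigma$ with a regular potential having the same $m$. Likewise, every smooth positive probability density on such a domain comes from a regular potential: first extend $-g*m$ smoothly beyond $\Sigma$.

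We use units in which the distance between particles is of order one. For real $M>0$ let
$$\lambda_M=M^{1/d},\qquad U_M=\lambda_M^2V(\cdot/\lambda_M),\qquad \zeta_M=\lambda_M^2\zeta(\cdot/\lambda_M),\qquad \mu_M=m(\cdot/\lambda_M).$$
Thus $\mu_M$ has mass $M$. We let $N\to\infty$, and write $\lambda=\lambda_N$ and $n=N+p$.

The letter $L$ denotes a fixed power of $\log N$, which may increase from line to line. A perturbation $\Xi=\xi(\cdot/\lambda)$ is *admissible* if $\xi$ is smooth, is supported in a fixed ball, and $\|\xi\|_{C^2}\le L$. It may depend on $N$. All estimates are uniform once the ball and the powers in the hypotheses are fixed.

## 3. Classical limits

### 3.1 The free energy

**Theorem A** (Serfaty [16, Theorem 2]; see also [2] for $d=2$). *There is a locally Lipschitz function $f$ on $(0,\infty)$, depending only on $d$ and $\beta$, such that for every regular $V$ and some $\kappa>0$,*
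$$-\frac1\beta\log Z_N(U_N)=I_{U_N}(\mu_N)+N\bar f+O(N^{1-\kappa}),\qquad \bar f=\int_\Sigma m\,f(m).$$

In [16] this is written with the thermal equilibrium measure $m'$, which minimizes $\beta\lambda^2I_V(\mu)+\int\mu\log\mu$. The minimum exceeds $\beta\lambda^2I_V(m)$ by an amount between $\int m'\log m'$ and $\int m\log m$. By (2.6), (2.8), (2.23) and (2.24) of [16], replacing $m'$ by $m$ in the local integrals costs a negative power of $N$. This gives the form above. We take $\kappa<1/d$.

For $d=2$, scaling gives $f(\rho)=f(1)+(\frac1\beta-\frac14)\log\rho$. For $d\ge3$ we do not assume that $f$ is differentiable.

### 3.2 The droplet as a conductor

Let $\omega$ be the probability measure on $\partial\Sigma$ whose potential is a constant $\gamma$ on $\Sigma$. Put $\phi=\gamma-g*\omega\ge0$.

For $y\notin\Sigma$, let $\omega_y$ be harmonic measure on $\partial\Sigma$ seen from $y$. If its mass is less than one, complete it to a probability measure by adding a multiple of $\omega$. Then
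$$G(y,z)=g(y-z)-g*\omega_y(z)+\phi(y)$$
vanishes for $z\in\Sigma$, and is nonnegative by the maximum principle. Define
$$\Gamma(y)=\phi(y)-g*\omega_y(y),\qquad W(y)=\int f(m)\,d\omega_y.$$
Thus $\Gamma$ is the regular part of $G$ on the diagonal. For a simply connected planar droplet with exterior conformal map $\Lambda$, one has $\phi=\log|\Lambda|$ and $e^\Gamma=(|\Lambda|^2-1)/|\Lambda'|$.

For smooth $\theta$, let $\sigma_\theta$ be the signed measure on $\Sigma$ of mass zero for which $g*\sigma_\theta-\theta$ is constant on $\Sigma$. It has interior density $-\Delta\theta/c_d$ and a smooth surface density. If $\theta=g(\cdot-y)$ near $\Sigma$, then $\sigma_\theta=\omega_y-\omega$.

An index $N$ denotes the same functions for the conductor $\lambda\Sigma$:
$$\phi_N(\lambda y)=\lambda^{2-d}\phi(y),\qquad G_N(\lambda y,\lambda z)=\lambda^{2-d}G(y,z),$$
$$\gamma_N=\lambda^{2-d}\gamma-1_{d=2}\log\lambda,\qquad \Gamma_N(\lambda y)=\lambda^{2-d}\Gamma(y)+1_{d=2}\log\lambda.$$
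Measures keep their names when dilated to $\lambda\Sigma$. Integrating $G_N(y,\cdot)$ against $\mu_N$ gives
$$\int g*\mu_N\,d\omega_y=g*\mu_N(y)+N\phi_N(y),\qquad U_N(y)-\int U_N\,d\omega_y=\zeta_N(y)+N\phi_N(y).\tag{1}$$

### 3.3 Variations with the number of particles

Let $V$ be regular, and put
$$\dot m=m-\tfrac1d\operatorname{div}(my),\qquad \theta_0=\tfrac1d(2V-y\cdot\nabla V).$$
The divergence is taken in the sense of distributions on $\mathbb R^d$, so $\dot m$ has a surface part. The function $\theta_0$ has compact support.

The measure $\partial_M\mu_M$ is $\dot m$ dilated by $\lambda_M$, and $\partial_MU_M=\lambda_M^{2-d}\theta_0(\cdot/\lambda_M)$. Differentiating the equilibrium condition gives
$$\sigma_{\theta_0}=\omega-\dot m,\qquad \Delta\theta_0=-\tfrac{c_d}d\,y\cdot\nabla m\quad\text{inside }\Sigma.\tag{2}$$

**Lemma 1.** *Suppose that $U-U_N$ is admissible and $|M-N|\le L\lambda^{d-2}$. Then $U-U_M$ is admissible. Let $y/\lambda$ lie in a fixed compact set disjoint from $\Sigma$. Replacing the conductor $\lambda\Sigma$ by $\lambda_M\Sigma$ changes each of the following by $o(1)$:*
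$$\gamma_N,\quad\phi_N(y),\quad\Gamma_N(y),\quad\int U\,d\omega+M\gamma_N,\quad\int U\,d\omega_y+M\phi_N(y).$$

*Proof.* Admissibility follows from the formula for $\partial_MU_M$. We have $\lambda_M/\lambda=1+O(L/\lambda^2)$, which settles the first three quantities.

The conductors differ by a layer of thickness $O(L/\lambda)$ and volume $O(L\lambda^{d-2})$. In this layer the functions $\phi$ and $G(y,\cdot)$ of either conductor are $O(L\lambda^{-d})$. For either conductor, the last two quantities therefore equal, up to $o(1)$,
$$\int(U+g*\mu_M)\,d\omega\qquad\text{and}\qquad\int(U+g*\mu_M)\,d\omega_y-g*\mu_M(y).$$
Now $U+g*\mu_M$ is the sum of a constant, an admissible perturbation and $\zeta_M$. The last is $O(L/\lambda^2)$ in the layer. ∎

## 4. The birth of a droplet critical point

Let $V$ satisfy (H). The zeros of $\zeta$ outside $\Sigma$ are called *outposts*. Fix a small open neighbourhood $\mathcal U$ of $\Sigma$. Fix also a compact set $\mathcal O$, disjoint from $\overline{\mathcal U}$, whose interior contains all outposts.

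We speak of a *birth of order $\nu\ge1$* if there is exactly one outpost $e$, and
$$\zeta(e+y)=P(y)+o(|y|^{2\nu}),\tag{3}$$
where $P$ is continuous, positive off the origin and homogeneous of degree $2\nu$. In that case $\mathcal O$ will be a small closed ball around $e$.

**Remark.** Every droplet allowed by (H), every $e\notin\Sigma$ and every such $P$ occur. Start from a regular potential, and modify it near $e$ so that $\zeta$ becomes $P(\cdot-e)$ there and has no other new zero.

**Lemma 2.** *Consider $n=N+p$ particles in the field $U_N$, with $|p|\le\lambda^{d-2}(\log N)^A$ and $A\ge1$. With probability at least $1-e^{-(\log N)^2}$ for large $N$, all particles lie in $\lambda(\mathcal U\cup\mathcal O)$, and at most $\lambda^{d-2}(\log N)^{A+2}$ lie in $\lambda\mathcal O$.*

*Proof.* We sweep a particle back to the droplet, as in [19]. Let
$$\Pi_i(y)=U_N(y)+\sum_{j\ne i}g(y-x_j).$$
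For $y\notin\lambda\mathcal U$, equation (1) gives
$$\Pi_i(y)-\int\Pi_i\,d\omega_y=\zeta_N(y)-(p-1)\phi_N(y)+\sum_{j\ne i}G_N(y,x_j).$$
Since $\Delta\Pi_i\le C$ near $\lambda\Sigma$, smearing $\omega_y$ over unit balls increases $\int\Pi_i\,d\omega_y$ by at most $C$. The smeared measure has bounded density, so Jensen's inequality gives
$$e^{-\beta\int\Pi_i\,d\omega_y}\le C\int e^{-\beta\Pi_i(z)}dz.$$
Consequently
$$\mathbb E\sum_{x_i\notin\lambda\mathcal U}e^{\beta[\zeta_N(x_i)/2+\sum_{j\ne i}G_N(x_i,x_j)]}\le Cn\int_{(\lambda\mathcal U)^c}e^{-\beta\zeta_N/2+\beta(p-1)\phi_N}\le e^{C(\log N)^A}.$$
Off $\lambda(\mathcal U\cup\mathcal O)$ we have $\zeta_N\ge c\lambda^2$. Also, $\mathcal O$ is covered by finitely many balls within each of which $G\ge1$. Markov's inequality and the pigeonhole principle finish the proof. ∎

## 5. Asymptotics for the partition function

In Sections 5.1–5.5, $V$ is regular and $\Xi$ is admissible.

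### 5.1 The fluctuating charge

Fix a smooth radial probability density $\eta$ supported in the unit ball. By Newton's theorem, $g_s=g-g*\eta*\eta$ is supported in $B(0,2)$, and $0\le g-g*\eta\le g_s$.

Let $q=X-\mu$ have total mass zero, where $\mu$ is a bounded, compactly supported signed density. Put $h=g*\eta*q$ and $F(q)=\frac12\iint_{x\ne z}g(x-z)\,dq\,dq$. Then
$$F(q)=\frac12\iint_{x\ne z}g_s(x-z)\,dq\,dq+\frac1{2c_d}\int|\nabla h|^2-\frac{|X|}2\,g*\eta*\eta(0).\tag{4}$$
Define the local energy
$$E_q(y)=\int_{B(y,1)}|\nabla h|^2+|q|(B(y,1))^2+\iint_{x\in B(y,1),\,z\ne x}g_s(x-z)\,d|q|\,d|q|.$$
Write $a_*(y)=\sup_{B(y,20)}|a|$ for any function $a$. Splitting $q=\eta*q+(q-\eta*q)$ and integrating by parts gives, for compactly supported Lipschitz $\theta$,
$$\Big|\int\theta\,dq\Big|\le C\int(\nabla\theta)_*(1+E_q).\tag{5}$$

The next lemma is a version of the transport estimates of [13, 16]. It is proved in the appendix.

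**Lemma 3.** *There is a matrix-valued measure $S_q$, given by (17), with $|S_q(\mathsf A)|\le C\int\mathsf A_*E_q$ for every continuous matrix field $\mathsf A$, such that the following holds. If $\Phi=\mathrm{id}+\psi$, with $\psi\in C_c^1$ and $\|D\psi\|_\infty\le\frac12$, then*
$$F(\Phi_\#q)-F(q)-\frac1\beta\int\log\det D\Phi\,dX=S_q(D\psi)+O\Big(\int(D\psi)_*^2E_q\Big).$$

For a configuration of $M\sim N$ points we take $q=X-\mu_M$, and put
$$\mathcal H_M(X)=H_{U_M+\Xi}(X)-I_{U_M+\Xi}(\mu_M)=F(q)+\int\zeta_M\,dX+\int\Xi\,dq.$$
Let $K_M=\int e^{-\beta\mathcal H_M}dX$, and let $\mathbb P_M$ be the corresponding Gibbs measure.

Call $X$ *tame* if $\sup E_q\le L$ and all its points are within distance $L$ of $\lambda_M\Sigma$. For tame $X$ we have $\int\zeta_M\,dX\le L\lambda^{d-1}$. By (5), every ball of radius $O(\lambda)$ then has $q$-mass $O(L\lambda^{d-1})$.

**Lemma 4.** *Let $T=\int E_q+\int\zeta_N\,dX$. Then*
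$$\log K_N=-\beta\bar fN+O(N^{1-\kappa}),\qquad \mathbb E_Ne^{cT}\le e^{CN}.\tag{6}$$
*With probability $1-o(1)$, $X$ is tame. In particular $\mathbb E_N\int\zeta_N\,dX=o(N)$.*

*Proof.* Since $g_s$ is large near $0$, (4) gives $F(q)\ge c\int E_q-CN$. By (5), $|\int\Xi\,dq|\le(L/\lambda)(N+T)$. Hence $\mathcal H_N\ge cT-CN$. For every $c>0$ we also have $\int e^{-cT}dX\le(CN)^N/N!$. So the exponential bound holds whenever $K_N\ge e^{-CN}$.

For $\Xi=0$, both claims in (6) now follow from Theorem A. By Jensen's inequality, switching on $\Xi$ lowers $\log K_N$ by at most $LN/\lambda$. The exponential bound therefore holds with $\Xi$. Jensen's inequality in the opposite direction completes (6).

For tameness, let $\pi_i(a)$ be the change of energy when $x_i$ is moved to $x_i+a$. Translation invariance of Lebesgue measure gives $\mathbb E_Ne^{-\beta\pi_i(a)}=1$. For $r\ge10$ put
$$J_i=\int_{|a|\le r}e^{-\beta\pi_i(a)}da,\qquad l_i=\log(r+J_i),$$
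so that $\mathbb E_NJ_i=Cr^d$. By Jensen's inequality, the negative part of $\pi_i$ has integral at most $Cl_i$ over every ball of radius $2$ in $B(0,r)$. Since $\pi_i(0)=0$ and $\Delta\pi_i\le C$, we have $\int_{B(0,2)}\pi_i\le C$. Thus $\int_{B(0,2)}|\pi_i|\le Cl_i$.

The function $\tilde h=h+\eta*(\zeta_N+\Xi)$ differs by a constant from $(\eta*\pi_i+\eta*g)(\cdot-x_i)$. It follows that
$$\tilde h(z)-\tilde h(y)\le Cl_i\qquad\text{if }|z-x_i|\le1,\ |y-x_i|\le r-2.\tag{7}$$
Moreover,
$$\sum_{j\ne i}g_s(x_i-x_j)=-\eta*\eta*\pi_i(0)+O(1)\le Cl_i.\tag{8}$$

Take $r=N$. With probability $1-o(1)$, all $l_i$ are $O(\log N)$, and by (6) all particles lie in $B(0,C\sqrt N)$. Then (8) bounds the short-range energies and the numbers of particles in unit balls by $L$.

The function $h$ tends to zero at infinity and has mean zero on large spheres, so it attains both extrema. By the maximum principle, its maximum is attained within distance $1$ of $X$, and its minimum within distance $1$ of $\lambda\Sigma$. Applying (7) to these two points gives $\operatorname{osc}h\le L$. Applying it again gives $\eta*\zeta_N(x_i)\le L$ for all $i$. Finally, $|\nabla h|\le C(\operatorname{osc}h+\sup|\Delta h|)\le L$. So $X$ is tame.

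The last assertion follows because $T/N$ is uniformly integrable. ∎

### 5.2 Inserting many particles

Fix a ball $B$ whose concentric triple $3B$ has closure in the interior of $\Sigma$. Let $R$ be a large power of $\log N$. The powers denoted by $L$ below do not depend on $R$, and we choose $R$ so that $L/R\to0$ for all of them. Put
$$\eta_R=R^{-d}\eta(\cdot/R),\qquad\chi=\eta*\eta_R,\qquad\chi_x=\chi(\cdot-x).$$

For $x\in3B$, choose a vector field
$$v(x,y)=-a(y)\nabla g(y-x)+v_0(x,y),\qquad \operatorname{div}_y(mv)=\delta_x-\dot m\quad\text{in }\mathbb R^d.$$
Here $a$ is smooth, supported inside $\Sigma$, and equal to $1/(c_dm)$ near $3B$. The field $v_0$ is smooth in both variables and supported in a fixed ball. It is obtained by solving a Neumann problem on the connected domain $\Sigma$ and extending the solution. The surface part of the equation says that $v-y/d$ is tangent to $\partial\Sigma$.

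Set
$$v_x^M(y)=\lambda_M^{1-d}\int v(x'/\lambda_M,y/\lambda_M)\,\chi_x(x')\,dx',\qquad v_x=v_x^N.$$
Then
$$\operatorname{div}(\mu_Mv_x^M)=\chi_x-\partial_M\mu_M,\qquad |D^j_yv_x^M|\le C(R+|y-x|)^{1-d-j}\quad(j\le2).\tag{9}$$
The same bounds hold after applying $\lambda(\partial_x+\partial_y)$ or $N\partial_M$.

Let $x_1,\dots,x_k\in\lambda(2B)$ be *separated*, meaning at mutual distances at least $4R$. Let $|M_0-N|\le k$. For $0\le\tau\le1$ put $M=M_0+\tau k$, and solve
$$\dot z_j=\bar v(z_j),\qquad z_j(0)=x_j,\qquad \bar v=\sum_iv^M_{z_i}.\tag{10}$$
Define
$$\rho_\tau=\mu_M+(1-\tau)\sum_j\chi_{z_j},\qquad \hat v=\bar v+(1-\tau)\sum_j\frac{\chi_{z_j}}{\rho_\tau}\big(\bar v(z_j)-\bar v\big).$$
By (9), $\partial_\tau\rho_\tau+\operatorname{div}(\rho_\tau\hat v)=0$. The flow $\Phi_\tau$ of $\hat v$ carries $x_j$ to $z_j(\tau)$, and $\Phi=\Phi_1$ satisfies
$$\Phi_\#\Big(\mu_{M_0}+\sum_j\chi_{x_j}\Big)=\mu_{M_0+k}.\tag{11}$$

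To estimate this flow, put
$$\varepsilon=R^{-d}\log N,\qquad \alpha(y)=1_{|y|\le C\lambda}\sum_j(R+|y-x_j|)^{-d}.$$
Separation gives $\alpha\le C\varepsilon$ and $k\le C\varepsilon N$. Also $\int\alpha\le Ck\log N$.

As long as the $z_j$ stay $3R$ apart, we have $|D\hat v|\le C\varepsilon$ and $|\hat v|\le C\varepsilon\lambda$. Distances thus change by a factor $1+O(\varepsilon)$, and points move by $O(\varepsilon\lambda)$. Hence the construction continues up to $\tau=1$.

Along the flow, $D\hat v-D\bar v=O(R^{-d}\alpha)$. By (9) and the sentence following it,
$$Dv_{z_j}^M(\Phi_\tau y)=Dv_{x_j}(y)+O\big(\varepsilon(R+|y-x_j|)^{-d}\big).$$
Integrating the equation for $D\Phi_\tau$, we obtain
$$D\Phi=I+\sum_jDv_{x_j}+O(\varepsilon\alpha),\qquad |\Phi-\mathrm{id}|\le C\lambda\alpha.\tag{12}$$
The construction can equally be run backwards from separated final points $x_j'=\Phi(x_j)$. Then (12) holds for $\Phi^{-1}$, with $-Dv_{x_j'}$ in place of $Dv_{x_j}$, and with $\alpha$ built from the $x_j'$. When $k=1$, all displacements are less than $1$.

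Given a configuration $X$ of $M_0$ points, the *move* sends $(X;x_1,\dots,x_k)$ to the configuration
$$X'=\Phi(X\cup\{x_1,\dots,x_k\})$$
with marked points $x_1',\dots,x_k'$. It is injective, because the marked points determine the solution of (10), and hence $\Phi$. Its Jacobian is
$$\det\Big(\frac{\partial x'}{\partial x}\Big)\prod_{y\in X}\det D\Phi(y).$$
The first factor is $e^{O(k\varepsilon)}$, since the system (10) has divergence $O(k\varepsilon)$. The *weight* $w$ of the move is its Jacobian multiplied by $e^{\beta\mathcal H_{M_0}(X)-\beta\mathcal H_{M_0+k}(X')}$.

For a configuration with charge $q$, define
$$\mathcal D^\pm(x;q)=F\big(q\pm(\delta_x-\chi_x)\big)-F(q)\pm S_q(Dv_x).$$
With the lower sign, $x$ must be a particle.

**Lemma 5.** *If $X$ is tame and $g_s*X(x_j)\le L$ for all $j$, then*
$$-\frac1\beta\log w=\sum_j\mathcal D^+(x_j;q)+O(kL/R).$$
*If $X'$ is tame, with charge $q'$, then*
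$$\frac1\beta\log w=\sum_j\mathcal D^-(x_j';q')+O(kL/R).$$

*Proof.* Put $\tilde q=q+\sum_j(\delta_{x_j}-\chi_{x_j})$. By (11), $q'=\Phi_\#\tilde q$. By Newton's theorem the added neutral charges do not interact with one another. So $F(\tilde q)-F(q)$ is exactly the sum of the $k$ separate increments.

The $j$th charge changes $\nabla h$ by $O((1+|y-x_j|)^{1-d})$, and only in $B(x_j,R+2)$. Hence $E_{\tilde q}\le L$, and by (17) the measure $S_{\tilde q}-S_q$ has total variation at most $kLR$. Lemma 3 and (12) give
$$F(q')-F(\tilde q)-\frac1\beta\log(\text{Jacobian})=\sum_jS_q(Dv_{x_j})+O(kLR\varepsilon).$$
The error is $O(kL/R)$ because $d\ge2$.

It remains to treat the one-body terms. The tangency of $v-y/d$ gives $(v-y/d)\cdot\nabla\zeta=O(\zeta)$. Therefore
$$\Big|\frac d{d\tau}\zeta_M(\Phi_\tau y)\Big|\le\frac{Ck}N\,\zeta_M(\Phi_\tau y),$$
and the $\zeta$ term changes by $O(kL/\lambda)$. By (12), $|\nabla(\Xi\circ\Phi-\Xi)|\le L\alpha/\lambda$. So (5) shows that the $\Xi$ term changes by $O(kLR/\lambda)$. This proves the first formula.

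For the second, apply the same argument to $\Phi^{-1}$, starting from
$$\Phi_\#q=q'-\sum_j(\delta_{x_j'}-\chi_{x_j'})+\sum_jr_j,\qquad r_j=\Phi_\#\chi_{x_j}-\chi_{x_j'}.$$
Only the $r_j$ are new. Each has mass zero, is supported in $B(x_j',2R)$, and is bounded by $C\varepsilon R^{-d}$. Its field is therefore $O(\varepsilon R(R+|y-x_j'|)^{-d})$. The sum of these fields is $O(1)$, and has integral $O(k)$ over $B(0,C\lambda)$. Thus the bounds on the local energy and on the change of $S$ in that ball persist.

Finally, write the potential of a charge as $h$ plus its convolution with $g-g*\eta$. Since $|\nabla h|\le L$ and unit balls carry charge at most $L$, each $r_j$ changes $F$ by $O(LR\varepsilon)$. ∎

### 5.3 The weight of a typical move

Take $k=1$ and $M_0=N$. Call the move $(X,x)\mapsto(X',x')$ *good* if $x,x'\in\lambda B$, both configurations are tame, and
$$|\log w|\le(\log N)^{3/4}.$$
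Tameness is understood here with a sufficiently large fixed power of $\log N$.

**Lemma 6.** *Under $\mathbb P_N$, the expected volume of the set of $x\in\lambda B$ whose move is not good is $o(N)$. Under $\mathbb P_{N+1}$, the expected number of particles $x'\in\lambda B$ whose move is not good is $o(N)$.*

*Proof.* We treat both cases together, and write $q$ for the charge of the given configuration. By Lemma 4 we may assume that it is tame and that $\int E_q\le CN$.

Say that a property is *typical* if, in $\lambda B$, it fails only on a volume $o(N)$ and at $o(N)$ particles. By Cauchy–Schwarz, a union of unit cubes of volume $o(N)$ contains $o(N)$ particles. We have
$$\pm\mathcal D^\pm(x;q)=\int_{y\ne x}(g-g*\eta)(x-y)\,dq(y)+(h-\eta_R*h)(x)+S_q(Dv_x)+O(\log R).$$
We bound the three terms in turn.

*Short distances.* The function $\int_{y\ne x}g_s(x-y)\,d|q|(y)$ has integral $O(N)$, and its sum over the particles is $O(N)$. So it is typically at most $\log R$.

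*Distances up to $R$.* Use (7) with $r=10R$. With probability $1-o(1)$, at most $NR^{-d-1}$ particles have $J_i>R^{2d+2}$. A typical $x$ is at distance more than $5R$ from all of them. On $B(x,5R)$ the effective potential vanishes and $\operatorname{osc}\Xi\le1$. Hence
$$h(z)\le\min_{B(x,4R)}h+C\log R$$
for every $z\in B(x,4R)$ within distance $1$ of a particle.

Let $y\in B(x,2R)$. For a small fixed $c>0$, the function $h-c|\cdot-y|^2$ is subharmonic at distance more than $1$ from the particles, since $m$ is bounded below. On $\partial B(x,4R)$ it is at most $h(y)+6LR-4cR^2<h(y)$. Its maximum over the ball is thus attained within distance $1$ of a particle. It follows that $\operatorname{osc}_{B(x,2R)}h\le C\log R$.

*Large distances.* We have
$$Dv_x(y)=-a(y/\lambda)\,D^2g*\chi(y-x)+O\big(\lambda^{-1}(R+|y-x|)^{1-d}\big).$$
The remainder has bounded integral in $x$ over $\lambda(2B)$, and $S_q$ has total variation $O(N)$. So $x\mapsto S_q(Dv_x)$ is a sum of second-order Riesz transforms of functions with $L^1$ norm $O(N)$, plus a function with $L^1$ norm $O(N)$.

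These transforms $\mathcal R$ satisfy $|\{|\mathcal R\varphi|>t\}|\le C\|\varphi\|_1/t$ by [17, Chapter II]. Hence $|S_q(Dv_x)|\le\sqrt{\log N}$ outside a volume $o(N)$. By (9) and tameness, this function of $x$ has Lipschitz constant $O(L/R)$. So the bound $2\sqrt{\log N}$ fails only in unit cubes of total volume $o(N)$, and is typical.

By Lemma 5, typically $|\log w|\le C\sqrt{\log N}$.

The other configuration of the move is then tame as well. Indeed, particles move by less than $1$, and $\mu_{N+1}-\mu_N$ has bounded total variation. So $\nabla h(y)$ changes by at most $C+C\sum_i(1+|y-x_i|)^{-d}\le L$. Distances change by a bounded factor, and the short-range energy of an inserted point was bounded above. Finally, a typical point is at distance more than $1$ from $\partial(\lambda B)$. ∎

### 5.4 From many particles to one

**Proposition 7.** $K_{N+1}/K_N\to e^{-\beta\bar f}$.

*Proof.* Let $b=m(B)$, and define
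$$\Omega^+(X)=\frac1{bN}\int_{\text{good }x}w\,dx,\qquad \Omega^-(X')=\frac1{|\lambda B|}\sum_{\text{good }x'\in X'}w^{-1}.$$
Changing variables by the one-particle move and using Lemma 6, we get
$$\mathbb E_N\Omega^+=(1+o(1))\frac{K_{N+1}}{K_N},\qquad \mathbb E_{N+1}\Omega^-=(1+o(1))\frac{K_N}{K_{N+1}}.\tag{13}$$

Now take $k=\lfloor N^{1-\kappa/2}\rfloor$, and insert $k$ separated good points into $X$. By Lemma 5, applied once with $k$ points and $k$ times with one point, the weight is the product of the one-particle weights times $e^{o(k)}$.

Choose the points successively. At each step, separation excludes a volume $O(kR^d)$, on which good weights are at most $N^{o(1)}$. The integral of the product over separated good tuples is therefore at least
$$(bN)^k\big(\Omega^+(X)-o(1)\big)_+^k.$$

The marked points of the resulting configuration lie within $C\varepsilon\lambda$ of $\lambda B$. Since $X$ is tame, that region contains $(b+o(1))N$ particles of the new configuration. Each new configuration thus occurs with at most $((b+o(1))N)^k$ markings. The move is injective, so
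$$\frac{K_{N+k}}{K_N}\ge e^{o(k)}\,\mathbb E_N\big(\Omega^+-o(1)\big)_+^k\ge e^{o(k)}\big(\mathbb E_N\Omega^+-o(1)\big)_+^k.$$
The last step is Jensen's inequality. By (6), the left side is $e^{-\beta\bar fk+o(k)}$. Hence $\limsup\mathbb E_N\Omega^+\le e^{-\beta\bar f}$.

Next remove $k$ separated good particles from a configuration of $N+1$ points. At each step, separation excludes at most $kLR^d$ particles. The vacated positions range over a set of volume $(1+o(1))|\lambda B|$. The second formula of Lemma 5 gives, in the same way,
$$\frac{K_{N+1-k}}{K_{N+1}}\ge e^{o(k)}\big(\mathbb E_{N+1}\Omega^--o(1)\big)_+^k.$$
Hence $\limsup\mathbb E_{N+1}\Omega^-\le e^{\beta\bar f}$. The two bounds and (13) prove the proposition. ∎

### 5.5 Derivatives with respect to the field

Proposition 7 changes the field from $U_N$ to $U_{N+1}$ along with the number of particles. To undo this we need the mean of a linear statistic. For $d=2$ and $\Xi=0$ the following formula is in [13], whose strategy we follow.

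**Proposition 8.** *Let $\theta\in C_c^\infty$ satisfy $\Delta\theta=0$ almost everywhere on $\Sigma\cap\{\nabla m=0\}$. Then*
$$\mathbb E_N\int\lambda^{2-d}\theta(\cdot/\lambda)\,dq=-\int\xi\,d\sigma_\theta-\mathcal M(\theta)+o(1),$$
$$\mathcal M(\theta)=\int f(m)\,d\sigma_\theta-\frac1{c_d}\int_{\Sigma\cap\{\nabla m\ne0\}}mf'(m)\Delta\theta.$$
*The convergence is uniform over compact families of such $\theta$ in $C_c^\infty$.*

*Proof.* On $\{\nabla m\ne0\}$, preimages of null sets under $m$ are null. So $f'(m)$ exists almost everywhere there.

By solving a Neumann problem, choose $v\in C_c^\infty$ with $\operatorname{div}(mv)=-\sigma_\theta$ in $\mathbb R^d$. Then $\operatorname{div}v=0$ almost everywhere on $\Sigma\cap\{\nabla m=0\}$. For $m_t=(\mathrm{id}+tv)_\#m$, dominated convergence and integration by parts give
$$\frac d{dt}\Big|_{t=0}\int m_tf(m_t)=-\int_{\Sigma\cap\{\nabla m\ne0\}}m^2f'(m)\operatorname{div}v=\mathcal M(\theta).$$

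For each small fixed $t$, the density $m_t$ belongs to a regular potential. Its effective potential, composed with $\mathrm{id}+tv$, is at most $C_t\zeta$. Put $\psi=\lambda v(\cdot/\lambda)$, and change variables by $\mathrm{id}+t\psi$ in its partition function. Jensen's inequality under $\mathbb P_N$, with Theorem A and Lemmas 3 and 4, yields
$$\int m_tf(m_t)-\bar f\le\frac tN\,\mathbb E_NS_q(D\psi)+Ct^2+o(1).$$
Let $N\to\infty$, and then let $t\to0$ from both sides. We obtain
$$N^{-1}\mathbb E_NS_q(D\psi)\to\mathcal M(\theta).\tag{14}$$
The left side is linear in $v$ and bounded by $C\|v\|_{C^1}$. So the convergence is uniform on compact families.

The original partition function is unchanged by the substitution $\mathrm{id}+t\psi$. Differentiating at $t=0$ gives the loop equation
$$0=\mathbb E_N\Big[S_q(D\psi)+\lambda^2\int(v\cdot\nabla\zeta+g*\sigma_\theta)(\cdot/\lambda)\,dq+\int(v\cdot\nabla\xi)(\cdot/\lambda)\,dX\Big].$$
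By (5), the last term has mean $N\int\xi\,d\sigma_\theta+o(N)$.

The function $v\cdot\nabla\zeta+g*\sigma_\theta-\theta$ is constant on $\Sigma$. Across $\partial\Sigma$, the normal derivatives of its first two terms jump by $c_dm\,v\cdot\mathbf n$ and $-c_dm\,v\cdot\mathbf n$. So it equals a constant plus $O(\zeta)$ everywhere. The $O(\zeta)$ term contributes $o(N)$ by Lemma 4. Divide by $N$ and use (14). ∎

### 5.6 Result

**Theorem 1.** *Let $d\ge2$, $\beta>0$ and $|n-N|\le L\lambda^{d-2}$. Let $V$ be regular, and let $U=U_N+\Xi$ with $\Xi$ admissible. Then*
$$\boxed{-\frac1\beta\log\frac{Z_{n+1}(U)}{Z_n(U)}=\int_{\lambda\partial\Sigma}U\,d\omega+\Big(n+\frac12\Big)\gamma_N+\int_{\partial\Sigma}f(m)\,d\omega+o(1).}$$
*For $U=U_N$, the same holds for every $V$ that satisfies (H) and has no outposts.*

*Proof.* By Lemma 1 we may assume $n=N$. Put $\delta U=U_{N+1}-U_N$. Proposition 7, with perturbation $\Xi-\delta U$, gives
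$$-\frac1\beta\log\frac{Z_{N+1}(U)}{Z_N(U-\delta U)}=I_U(\mu_{N+1})-I_U(\mu_N)+\int\delta U\,d\mu_N+\bar f+o(1).$$

We have $\delta U=\lambda^{2-d}(\theta_0+O(1/N))(\cdot/\lambda)$, with the error in $C^2$. That error is negligible by (5). By (2), Proposition 8 applies to $\theta_0$. Since
$$\int f(m)\,d\dot m=\bar f+\frac1d\int_\Sigma m\,y\cdot\nabla f(m),$$
the terms containing $f'$ cancel, and $\mathcal M(\theta_0)=\int f(m)\,d\omega-\bar f$. Integrating Proposition 8 along the segment from $U-\delta U$ to $U$, we find
$$-\frac1\beta\log\frac{Z_N(U)}{Z_N(U-\delta U)}=\int\delta U\,d\mu_N-\int\Big(\Xi-\frac{\delta U}2\Big)d(\omega-\dot m)-\int f(m)\,d\omega+\bar f+o(1).$$

It remains to evaluate the electrostatic terms, with all measures dilated to $\lambda\Sigma$. Since $\mu_{N+1}-\mu_N=\int_N^{N+1}\partial_M\mu_M\,dM$,
$$I_U(\mu_{N+1})-I_U(\mu_N)=\int U_N\,d\omega+N\gamma_N+\int\Xi\,d\dot m+\tfrac12D(\dot m)+o(1).$$
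By (2),
$$\int\delta U\,d(\omega-\dot m)=D(\omega-\dot m)+o(1)=D(\dot m)-\gamma_N+o(1).$$
Subtracting the two logarithms gives the formula.

For the last assertion, replace $V$ by a regular potential that agrees with it on $\mathcal U$. By Lemma 2, this changes $Z_n$ by a factor $1+o(1)$. ∎

**Example.** For the Ginibre ensemble, $d=\beta=2$, $V=|y|^2/2$ and $Z_{n+1}/Z_n=\pi\,n!$. The theorem reduces to Stirling's formula, with $f(1/\pi)=-\frac14\log(2\pi^3)$.

### 5.7 The effective gas

We now integrate out the old droplet, as in [4, 8]. Let $V$ satisfy (H), with an arbitrary set of outposts. Let $Z_n^{\mathcal U}$ be the partition function with all particles restricted to $\lambda\mathcal U$.

Consider $n=N+p$ particles in the field $U_N$. For $Y=\{y_1,\dots,y_k\}\subset\lambda\mathcal O$, the probability density that the particles outside $\lambda\mathcal U$ are exactly $Y$ is
$$\mathcal J(Y)=e^{-\beta H_{U_N}(Y)}\,\frac{Z^{\mathcal U}_{n-k}(U_N+g*Y)}{Z_n(U_N)}.$$

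**Theorem 2.** *Assume (H) and $|p|+k\le L\lambda^{d-2}$. Uniformly in $Y\subset\lambda\mathcal O$ and $y\in\lambda\mathcal O$,*
$$\boxed{-\frac1\beta\log\frac{\mathcal J(Y\cup\{y\})}{\mathcal J(Y)}=\zeta_N(y)-p\,\phi_N(y)+\sum_jG_N(y,y_j)+\frac12\Gamma_N(y)-W(y/\lambda)+o(1).}$$

*Proof.* Put $U=U_N+g*Y$. On $\lambda\mathcal U$, each field $U+s\,g(\cdot-y)$ with $0\le s\le1$ agrees, up to a constant, with an admissible perturbation of a regular potential. By Lemma 4, restricting that gas to $\lambda\mathcal U$ changes its partition function by a factor $1+o(1)$. So Theorem 1 and Proposition 8 apply.

Let $M=n-k-1$, and work first with the conductor $\lambda_M\Sigma$. Take $\theta=g(\cdot-y/\lambda_M)$ on $\mathcal U$. It is harmonic there, and $\sigma_\theta=\omega_y-\omega$. By (1) and the definitions,
$$g*\mu_M(y)+\int U_M\,d(\omega_y-\omega)=M(\gamma_M-\phi_M(y)),$$
$$\int g(\cdot-y)\,d(\omega_y-\omega)=2\phi_M(y)-\Gamma_M(y)-\gamma_M.$$
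Integrating Proposition 8 over $s$ therefore gives
$$-\frac1\beta\log\frac{Z_M^{\mathcal U}(U+g(\cdot-y))}{Z_M^{\mathcal U}(U)}=\Big(M+\frac12\Big)\gamma_M-(M+1)\phi_M(y)+\frac{\Gamma_M(y)}2-\int\big(U+f(\mu_M)\big)\,d(\omega_y-\omega)+o(1).$$

Subtract Theorem 1, add $U(y)$, and return to the conductor $\lambda\Sigma$ by Lemma 1. The left side of the theorem becomes
$$U(y)-\int U\,d\omega_y-(n-k)\phi_N(y)+\frac12\Gamma_N(y)-W(y/\lambda)+o(1).$$
By (1), the first two terms equal $\zeta_N(y)+\sum_jG_N(y,y_j)+(N-k)\phi_N(y)$. ∎

## 6. Asymptotic regimes

Assume (H) and a birth of order $\nu$ at $e$. Let $\mathsf k$ be the number of particles in $\lambda\mathcal O$, and write their positions as
$$y_j=\lambda\big(e+\lambda^{-1/\nu}t_j\big).$$
Suppose that $|p|\le C\lambda^{d-2}\log N$. For fixed $t_j$, (3) gives
$$\zeta_N(y_j)-p\big(\phi_N(y_j)-\phi_N(\lambda e)\big)\longrightarrow P(t_j).\tag{15}$$
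For large $N$, the left side is at least $c|t_j|^{2\nu}-|t_j|$ throughout $\lambda\mathcal O$.

### 6.1 The plane: a staircase

For $d=2$, define
$$u=\frac{2\nu\,\phi(e)\,p}{\log N}+(\nu-1)\Big(\frac2\beta-\frac12\Big),$$
and the amplitudes $A_0=1$ and
$$A_k=\frac{e^{\beta kW(e)-\beta k^2\Gamma(e)/2}}{k!}\int_{(\mathbb R^2)^k}\prod_{i<j}|t_i-t_j|^\beta\prod_je^{-\beta P(t_j)}dt_j.$$

**Theorem 3.** *Let $d=2$ and $\beta>0$. Assume (H), a birth of order $\nu$, and $|p|\le C\log N$. For each fixed $k$,*
$$\boxed{\frac{\mathbb P(\mathsf k=k)}{\mathbb P(\mathsf k=0)}=(1+o(1))\,A_k\,N^{\beta(2uk-k^2)/(4\nu)}.}\tag{16}$$
*Given $\mathsf k=k$, the points $t_j$ converge in total variation to the $k$-particle Coulomb gas in the field $P$. For every $a>0$ there is a fixed $k_0$ such that $\mathbb P(\mathsf k>k_0)=O(N^{-a})$.*

*Proof.* Apply Theorem 2 $k$ times, starting from the empty set. The change of variables contributes $N^{k(1-1/\nu)}$. Up to a factor $1+o(1)$, each particle contributes
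$$N^{-\beta/4}\,e^{\beta[p\phi(e)+W(e)-\Gamma(e)/2-P(t_j)]},$$
and each pair contributes
$$N^{-\beta/(2\nu)}\,e^{-\beta\Gamma(e)}|t_i-t_j|^\beta.$$
The powers of $N$ and the factors containing $p$ combine into the power in (16). The lower bound after (15) permits dominated convergence. This gives the integral of $\mathcal J(Y)/\mathcal J(\emptyset)$ over $k$-point configurations, and the conditional law.

For all $1\le k\le L$, use $G(y,z)=g(y-z)+O(1)$ on $\mathcal O^2$ and $|t_i-t_j|\le(1+|t_i|)(1+|t_j|)$. The same integral is then at most
$$N^{\beta(2uk-k^2)/(4\nu)}(Ck)^{Ck^2}\le N^{Ck-\beta k^2/(8\nu)}.$$
Together with Lemma 2, this gives the tail bound. It also gives $\mathcal J(\emptyset)\ge N^{-C}$, so the exceptional event of Lemma 2 is negligible in (16). ∎

The theorem describes the steps of the staircase and the passage between them.

- **On a step.** Suppose that $u$ converges to a limit outside $\{\frac12,\frac32,\dots\}$, and let $\bar u$ be the nearest nonnegative integer. Then $\mathsf k=\bar u$ with probability tending to one. The neighbouring nonnegative values have probabilities
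$$\mathbb P(\mathsf k=\bar u\pm1)\sim\frac{A_{\bar u\pm1}}{A_{\bar u}}\,N^{-\frac\beta{2\nu}\left(\frac12\mp(u-\bar u)\right)}.$$
These are the saw-tooth exponents.

- **Between two steps.** If $(u-k-\frac12)\log N\to s$ with $k\ge0$, then $\mathsf k$ concentrates on $\{k,k+1\}$. The odds in favour of $k+1$ tend to $(A_{k+1}/A_k)\,e^{\beta s/(2\nu)}$.

At $\beta=2$, the power in (16) is the same function of $u$ and $k$ as in [8]. The second term in the definition of $u$ shifts the staircase. In particular, for $\beta<4$, a sufficiently flat well is already occupied at $n=N$.

### 6.2 Higher dimensions: no staircase

For $d\ge3$, define the activity
$$z_N=\lambda^{d(1-1/\nu)}\exp\Big(\beta\big[p\lambda^{2-d}\phi(e)+W(e)\big]\Big).$$

**Theorem 4.** *Let $d\ge3$ and $\beta>0$. Assume (H), a birth of order $\nu$, $|p|\le C\lambda^{d-2}\log N$, and $z_N\to z\in(0,\infty)$. Then the point process $\{t_j\}$ converges in total variation.*

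- *If $\nu=1$, the limit is the grand canonical Coulomb gas whose $k$-point configurations have weights*
$$\frac{z^k}{k!}\exp\Big(-\beta\sum_{i<j}g(t_i-t_j)-\beta\sum_jP(t_j)\Big)\,dt_1\cdots dt_k.$$
- *If $\nu>1$, the limit is the Poisson process with intensity $z\,e^{-\beta P(t)}dt$.*

*Proof.* Here $\Gamma_N\to0$ uniformly on $\lambda\mathcal O$, and
$$G_N(y_i,y_j)=\lambda^{(2-d)(1-1/\nu)}g(t_i-t_j)+O(\lambda^{2-d}).$$
By Theorem 2 and (15), the rescaled ratios $\mathcal J(Y)/\mathcal J(\emptyset)$ converge pointwise to the stated weights. Since $G\ge0$, they are bounded by $\prod_jCe^{\beta(|t_j|-c|t_j|^{2\nu})}$ for every $k$ allowed by Lemma 2. After integration and division by $k!$, this bound is summable. Dominated convergence and Lemma 2 finish the proof. ∎

For a quadratic well at exactly $n=N$, the activity is $e^{\beta W(e)}$. If the old droplet has constant density $\rho$, it is $e^{\beta f(\rho)}$, whatever the shape of the droplet and its distance from the well.

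## 7. Conclusion

Seen from outside, a smooth connected Coulomb droplet acts as a conductor whose work function is determined by the bulk free energy. This holds at every fixed temperature and in every dimension $d\ge2$. The birth of a new droplet depends on the old one only through $\phi(e)$, $\Gamma(e)$ and $W(e)$.

The staircase comes from the logarithmic interaction. In the plane, two particles in the new well repel with an energy of order $\log N$. In higher dimensions that energy is bounded at typical separations, and the population remains random.

We have not obtained a rate for the error in Theorem 1. We have also not treated singular droplets, or the range $|n-N|\gg L\lambda^{d-2}$ in which the new droplet grows to macroscopic size.

## Appendix. Proof of Lemma 3

For a matrix field $\mathsf A$, put $\mathsf A[x,z]=\int_0^1\mathsf A(z+s(x-z))(x-z)\,ds$. Thus $D\psi[x,z]=\psi(x)-\psi(z)$. Define
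$$\begin{aligned}S_q(\mathsf A)={}&\frac12\iint_{x\ne z}\nabla g_s(x-z)\cdot\mathsf A[x,z]\,dq\,dq-\iint\nabla h(y)\cdot\mathsf A[y,z]\,\eta(y-z)\,dy\,dq(z)\\&+\frac1{c_d}\int\Big(\nabla h\cdot\mathsf A\nabla h-\frac12|\nabla h|^2\operatorname{tr}\mathsf A\Big)-\frac1\beta\int\operatorname{tr}\mathsf A\,dX.\end{aligned}\tag{17}$$
We have
$$|x||\nabla g_s|+|x|^2|D^2g_s|\le C(1+g_s)1_{|x|\le2}.$$
This gives the bound on $S_q$. With Taylor's formula, it also gives the expansion of the short-range term in (4). The Jacobian term is expanded directly.

For the field energy, write $\eta*\Phi_\#q=\Phi_\#\sigma$, where
$$\sigma(y)=\det D\Phi(y)\int\eta(\Phi(y)-\Phi(z))\,dq(z).$$
For each $z$,
$$\det D\Phi(y)\,\eta(\Phi(y)-\Phi(z))=\eta(y-z)+\operatorname{div}_y\big[\eta(y-z)(\psi(y)-\psi(z))\big]+r_z(y).$$
The remainder has mean zero, is supported in $B(z,2)$, and is $O(\sup_{B(z,2)}|D\psi|^2)$. It is therefore the divergence of a field with the same support and the same bound.

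Hence $c_d\sigma=-\operatorname{div}(\nabla h+b)$, with $b=b_1+b_2$ and
$$b_1(y)=-c_d\int\eta(y-z)(\psi(y)-\psi(z))\,dq(z),\qquad |b_j(y)|\le C\sup_{B(y,4)}|D\psi|^j\;|q|(B(y,2)).$$
Let $\mathsf M=\det D\Phi\,(D\Phi^TD\Phi)^{-1}$. Dirichlet's principle and a change of variables give
$$\frac12D(\Phi_\#\sigma)=\frac1{c_d}\sup_\varphi\int\Big[(\nabla h+b)\cdot\nabla\varphi-\frac12\nabla\varphi\cdot\mathsf M\nabla\varphi\Big].$$

The choice $\varphi=h$ gives a lower bound. Maximizing pointwise gives the upper bound $\frac1{2c_d}\int(\nabla h+b)\cdot\mathsf M^{-1}(\nabla h+b)$. Both bounds equal
$$\frac1{2c_d}\int|\nabla h|^2+\frac1{c_d}\int\Big[b_1\cdot\nabla h-\frac12\nabla h\cdot(\mathsf M-I)\nabla h\Big]+O\Big(\int(D\psi)_*^2E_q\Big).$$
Since $\mathsf M-I=(\operatorname{div}\psi)I-D\psi-D\psi^T+O(|D\psi|^2)$, the linear terms are the second and third terms of (17). ∎

## References

[1] Y. Ameur, C. Charlier, J. Cronvall, *Free energy and fluctuations in the random normal matrix model with spectral gaps*, arXiv:2312.13904.

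[2] R. Bauerschmidt, P. Bourgade, M. Nikula, H.-T. Yau, *The two-dimensional Coulomb plasma: quasi-free approximation and central limit theorem*, arXiv:1609.08582.

[3] M. Bertola, S. Y. Lee, *First colonization of a spectral outpost in random matrix theory*, arXiv:0711.3625. See [6] for growing populations.

[4] G. Bonnet, F. David, B. Eynard, *Breakdown of universality in multi-cut matrix models*, J. Phys. A 33 (2000), 6739–6768.

[5] H. F. Budd, J. Vannimenus, *Surface forces and the jellium model*, Phys. Rev. Lett. 31 (1973), 1218.

[6] M. Bertola, S. Y. Lee, M. Y. Mo, *Mesoscopic colonization of a spectral band*, arXiv:0904.1171.

[7] T. Claeys, *The birth of a cut in unitary random matrix ensembles*, Int. Math. Res. Not. (2008).

[8] B. Eynard, *Universal distribution of random matrix eigenvalues near the "birth of a cut" transition*, arXiv:math-ph/0605064.

[9] C. Fan, A. Guionnet, Y. Song, A. Wang, *Convergence of eigenvalues to the support of the limiting measure in critical $\beta$ matrix models*, arXiv:1402.1796.

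[10] H. Hedenmalm, A. Wennman, *Planar orthogonal polynomials and boundary universality in the random normal matrix model*, Acta Math. 227 (2021).

[11] M. Lewin, *Coulomb and Riesz gases: the known and the unknown*, arXiv:2202.09240 (general background).

[12] T. Leblé, S. Serfaty, *Large deviation principle for empirical fields of log and Riesz gases*, Invent. Math. 210 (2017).

[13] T. Leblé, S. Serfaty, *Fluctuations of two dimensional Coulomb gases*, arXiv:1609.08088.

[14] M. Y. Mo, *The Riemann–Hilbert approach to double scaling limit of random matrix eigenvalues near the "birth of a cut" transition*, Int. Math. Res. Not. (2008).

[15] K. Noda, *Two-dimensional Coulomb gases with multiple outposts*, arXiv:2602.22184.

[16] S. Serfaty, *Gaussian fluctuations and free energy expansion for Coulomb gases at any temperature*, Ann. Inst. H. Poincaré Probab. Statist. 59 (2023). Numbering follows arXiv:2003.11704, version dated September 2021.

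[17] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[18] E. Thoma, *Overcrowding and separation estimates for the Coulomb gas*, arXiv:2210.05902.

[19] E. Thoma, *A maximum principle for the Coulomb gas: microscopic density bounds, confinement estimates, and high temperature limits*, arXiv:2501.02733.

[20] B. Widom, *Some topics in the theory of fluids*, J. Chem. Phys. 39 (1963), 2808–2812.
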